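\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HF}{\textsc{Halving-Frames}}
\newcommand{\qed}{\hfill $\square$ \smallskip}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\parskip 1ex

\title{Universally Optimal Deterministic Broadcasting\\ on Adversarial Multiple Access Channels,\\ up to One Packet per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the packet latency of deterministic distributed algorithms on a synchronous multiple access channel with $n$ nodes, where an adversary may be any set of injection patterns.
We give one algorithm, with two control bits per message and no collision detection, that has the following property.
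Against every adversary~$\cA$, its latency is within an absolute constant factor of the best latency attainable against~$\cA^+$, which is $\cA$ allowed to run one packet ahead at each node.
The competing algorithms may know the adversary, detect collisions, and use any number of control bits.
The statement would be false with $\cA$ in place of~$\cA^+$.

As an application, we determine the optimal latency for leaky-bucket adversaries with individual injection rates~$\rho_i$ and burstiness $b_i\ge 2$, which answers a question of Anantharamu, Chlebus and Rokicki.
When the rates sum to~$1$, it is $\Theta(\sum_i b_i+\max_{\rho_i>0} b_i/\rho_i)$.
Unlike for window adversaries, control bits are necessary: for $n\ge 2$, each algorithm without them is unstable for almost all rate vectors with sum~$1$.
We also characterize the convex regions of injection rates for which bounded latency is achievable, for burstiness at least~$2$ per node.
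\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a multiple access channel, a number of nodes share one transmission medium.
Time is divided into rounds, and a message reaches all the nodes if no other message is sent in the same round.
Packets arrive at the nodes over time, and each node sees only its own arrivals.
The channel therefore has to carry the packets and also to reveal which nodes have them.
When packets arrive at the full rate of one per round, a round lost to the second task is never recovered.

Adversarial queuing studies this situation in the worst case.
One fixes constraints on injections, designs an algorithm for them, and bounds the packet latency, which is the longest time a packet may wait.
The outcome is sensitive to the constraints.
If only the total injection rate is limited, and the limit is~$1$, then bounded latency is impossible in general, as shown by Chlebus, Kowalski and Rokicki~\cite{CKR09}.
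If each node has an individual rate enforced in windows of a fixed size, then latency can be bounded even when the rates sum to~$1$, as shown by Anantharamu, Chlebus and Rokicki~\cite{ACR17}.
The purpose of~\cite{ACR17} was to compare these two kinds of constraints.
That paper ends by asking what happens when individual rates are enforced by leaky buckets instead of windows.

We address the general question behind this comparison.
Which property of traffic determines the latency that a distributed algorithm can provide, and does an algorithm need to know the constraints to provide it?

\paragraph{A summary of the results.}

All algorithms in this paper are deterministic, and $n$ is the number of nodes.
An \emph{$L$-restart} occurs when a node obtains packets after $L$ consecutive rounds without any injection.
The \emph{effective burstiness} $\Lambda$ of an injection pattern is the least positive integer~$L$ such that every time interval~$I$ satisfies
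\[
(\text{packets injected in } I)+(L\text{-restarts in } I)\ \le\ |I|+L .
\]
This is the usual leaky-bucket condition, except that each restart counts as one more packet.
We show that this parameter governs latency.

Algorithm \HF\ has latency at most $11\Lambda+17n$ on every injection pattern (Theorem~\ref{thm:upper}).
It knows nothing about the traffic, uses two control bits per message, and does not need collision detection.
Conversely, call a pattern a \emph{perturbation} of another one if, at all times, it has injected into each node either the same number of packets or one more.
An algorithm that has latency at most $\lambda$ on all perturbations of a pattern satisfies $\lambda\ge\max(n,\Lambda/14)$, even if it is designed for this pattern, detects collisions, and uses any number of control bits (Theorem~\ref{thm:lower}).

Together these give the main result.
Let an adversary $\cA$ be any set of patterns, let $\cA^+$ consist of their perturbations, and let $\OPT(\cA^+)$ be the least latency of any algorithm against~$\cA^+$.
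Then
\[
\text{the latency of \HF\ against $\cA$ is at most } 171\cdot\OPT(\cA^+)
\]
(Theorem~\ref{thm:universal}).
This is the sense in which we call the algorithm universally optimal.
No algorithm has such a guarantee with respect to $\OPT(\cA)$.
Since $\OPT(\cA^+)\ge n$, the guarantee does not concern latencies below~$n$.

For leaky-bucket adversaries, a perturbation only adds one to the burstiness of each node.
This leads to the following results, in which perturbations no longer appear; see also Table~\ref{table:summary}.

\begin{table}
\caption{\label{table:summary}
Optimal packet latency of deterministic algorithms.
Here $\rho$ is the total injection rate and $B=\sum_i b_i$.
Algorithm \HF\ attains all the upper bounds in the last column.}
\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l l l}
\hline
leaky-bucket adversary & previous work & this paper\\
\hline\hline
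individual, $\rho=1$, all $b_i\ge2$ & open~\cite{ACR17} & $\Theta(B+\max_{\rho_i>0}b_i/\rho_i)$\\
\hline
global, $\frac12<\rho<1$, $b\ge n+1\ge 3$ & $\cO\bigl(\frac{n}{1-\rho}+b\bigr)$~\cite{ACKR19} & $\Theta\bigl(\frac{n}{1-\rho}+b\bigr)$\\
\hline
rate region $P$, $b\ge2$ & unbounded for the simplex~\cite{CKR09} & bounded iff $P$ satisfies~\eqref{eq:tame}\\
\hline
\end{tabular}
\end{center}
\end{table}

\emph{Individual rates.}
Let node~$i$ obtain at most $\rho_i t+b_i$ packets in any $t$ consecutive rounds.
We determine the optimal latency, up to an absolute constant factor, for all real rates with $\sum_i\rho_i\le1$ and all $b_i\ge2$ (Theorem~\ref{thm:individual}).
The main separation found in~\cite{ACR17} was that individual rates allow bounded latency without control bits.
This does not extend to leaky buckets.
For $n\ge2$ and $b_i=2$, each algorithm without control bits is unstable for almost all rate vectors with sum~$1$ (Theorem~\ref{thm:non-adaptive}).

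\emph{Global rates.}
For a total rate $\frac12<\rho<1$, burstiness $b\ge n+1$, and $n\ge2$, the known upper bound $\cO(\frac{n}{1-\rho}+b)$ is optimal among all algorithms (Theorem~\ref{thm:global}).

\emph{Constraints in between.}
Let the permitted rate vectors form a compact, convex and downward closed set~$P$, in which the total rate is at most~$1$.
For burstiness at least~$2$ per node, bounded latency is achievable if and only if
\begin{equation}
\label{eq:tame}
\sum_{i:\,y_i>0}x_i+2\sum_{i:\,y_i=0}x_i\le 1
\qquad\text{for all $x,y\in P$ with }\textstyle\sum_i y_i=1
\end{equation}
(Theorem~\ref{thm:regions}).
In words, if the channel can be fully loaded without some nodes, then there must always be room for each of their packets twice.
Individual rates satisfy this condition, and the global rate~$1$ violates it for $n\ge2$.

\paragraph{Previous work.}

Chlebus, Kowalski and Rokicki~\cite{CKR12} began the study of deterministic broadcasting by nodes with queues under adversarial injections.
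In~\cite{CKR09} they showed that $\cO(n^2+b)$ queues are achievable for global rate~$1$ and burstiness~$b$.
They also showed that no algorithm is both stable and fair for this rate, when $n\ge2$ for leaky buckets and when $n\ge4$ for windows.
Our Theorem~\ref{thm:not-tame} extends their leaky-bucket impossibility to rate regions.
All our impossibility proofs use the idea of forcing void rounds while the channel is fully loaded, which is also used in~\cite{ACR17,CKR09}.

For individual rates and window~$w$, Anantharamu, Chlebus and Rokicki~\cite{ACR17} obtained latency $\cO(\min(n+w,w\log n))$ with either control bits or collision detection, and latency $\cO(nw)$ with neither.
Their algorithms learn the integer number of packets that each node may obtain per window.
Our algorithm does not estimate rates.
It recovers their bound $\cO(n+w)$, but not the bound $\cO(w\log n)$ for small windows.
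We borrow from them the device of letting nodes take turns to ask for service by causing a collision.

Anantharamu et al.~\cite{ACKR19} obtained latency $\cO(\frac{n}{1-\rho}+b)$ for global rates $\rho<1$ by sending old packets first, in batches, as we also do.
They conjectured that the latency of every algorithm grows without bound as $\rho$ approaches~$1$.
Theorem~\ref{thm:global} confirms this for $b\ge n+1$ and gives the rate of growth.
Aldawsari, Chlebus and Kowalski~\cite{ACK22} considered leaky buckets with individual rates of sum $\rho<1$, and bounded the latency of round-robin algorithms by expressions that diverge as $\rho$ approaches~$1$.

The closest result for unrestricted injections is by Bie\'nkowski et al.~\cite{BJKK18}.
They gave a distributed algorithm whose total queue size exceeds the centralized optimum by $\cO(n^2)$.
No such comparison with a centralized algorithm is possible for latency, by the impossibility in~\cite{CKR09}.

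\paragraph{Related work.}

Adversarial queuing was introduced for routing by Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
Delay bounds of the form $b_i/\rho_i$ are classical for a centralized scheduler configured with the rates, see Parekh and Gallager~\cite{PG93}.
Reclaiming access to a channel by a deliberate collision goes back to Binder~\cite{Binder75}, and keeping a reservation while a source stays active is the principle of protocols such as that of Goodman et al.~\cite{GVGR89}.
Greenberg and Winograd~\cite{GW85} proved a lower bound for static conflict resolution with an adversary that postpones deciding which nodes hold packets.
Lemma~\ref{lem:stage} is an argument of this kind, in which the cost per packet has to be obtained exactly.
The term universal optimality comes from distributed graph algorithms~\cite{HWZ21}, and the use of $\cA^+$ is a form of resource augmentation~\cite{KP00}.

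\paragraph{Document structure.}

Section~\ref{sec:technical} defines the model.
Section~\ref{sec:lower} contains the general lower bounds and the impossibility results.
The algorithm and the main theorem are in Section~\ref{sec:algorithm}.
Section~\ref{sec:applications} applies them to leaky-bucket adversaries, and Section~\ref{sec:conclusion} lists open problems.

\section{Technical Preliminaries}
\label{sec:technical}

The model of channels and algorithms is that of~\cite{ACR17,CKR09}.
The notion of adversary is more general.

\paragraph{Multiple access channels.}

The nodes are named $1,\ldots,n$, and each knows its name and the number~$n$.
The rounds are numbered $1,2,\ldots$.
In a round, each node first either transmits a message or pauses, then obtains feedback from the channel, and finally obtains the packets injected into it in this round.
A message consists of at most one packet, taken from the sender's queue, and possibly control bits.

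All nodes obtain the same feedback.
If exactly one node transmits, then its message is \emph{heard}, and the packet in it, if any, leaves the system.
Otherwise the round is \emph{silent} (no transmissions) or has a \emph{collision} (at least two).
These two outcomes can be told apart only on a channel \emph{with collision detection}.
A round is \emph{void} if no packet is heard in it.
In particular, a round is void whenever a node with an empty queue transmits.

\paragraph{Broadcast algorithms.}

The action of a node in a round is a function of its name, the earlier feedback, and the earlier injections into this node.
Packets are abstract tokens, and local memory is unbounded.
An algorithm is \emph{non-adaptive} if it uses no control bits.
The lower bounds and impossibility results hold with collision detection, and even if the feedback names the sender of a heard message.

\paragraph{Adversaries.}

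A \emph{pattern} specifies how many packets are injected into each node in each round.
For an interval $I$ of $|I|$ rounds, $A_i(I)$ is the number of packets injected into node~$i$ during~$I$, and $A(I)=\sum_iA_i(I)$.
We write $A_i(t)$ for $A_i([1,t])$.
An \emph{adversary} is a nonempty set of patterns.
This covers adversaries that react to the execution, because algorithms are deterministic.

A pattern with counts $A'_i$ is a \emph{perturbation} of a pattern with counts $A_i$ if
\[
A_i(t)\le A'_i(t)\le A_i(t)+1\qquad\text{for all $i$ and $t$.}
\]
This implies $A'_i(I)\le A_i(I)+1$ for all intervals~$I$.
The adversary $\cA^+$ consists of all perturbations of patterns in~$\cA$.

We apply the general results to three kinds of leaky-bucket adversaries.
Each consists of all patterns that satisfy the stated condition in every interval~$I$.
\begin{description}
\item[\rm \emph{Global type $(\rho,b)$}:]
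$A(I)\le\rho|I|+b$.
Here $0\le\rho\le1$ and $b\ge1$.
\item[\rm \emph{Individual type $\langle\rho_i,b_i\rangle$}:]
$A_i(I)\le\rho_i|I|+b_i$ for all~$i$.
Here $\rho_i\ge0$ and $b_i\ge1$ are real numbers, and the \emph{aggregate rate} $\rho=\sum_i\rho_i$ is at most~$1$.
\item[\rm \emph{Regional type $(P,b)$}:]
there is $x\in P$, which may depend on~$I$, such that $A_i(I)\le x_i|I|+b$ for all~$i$.
Here $b\ge1$ and $P$ is a rate region, as defined next.
\end{description}
For a vector $x$ and a set $Z$ of nodes, let $|x|=\sum_ix_i$ and $x(Z)=\sum_{i\in Z}x_i$.
A \emph{rate region} is a nonempty compact convex subset $P$ of $\{x\in\mathbb R^n: x\ge0,\ |x|\le1\}$ such that $x\in P$ and $0\le x'\le x$ imply $x'\in P$.
It is \emph{tame} if it satisfies~\eqref{eq:tame}.

\paragraph{Performance of algorithms.}

A packet injected in round $t$ and heard in round $t'$ has \emph{delay} $t'-t$; the delay is infinite if the packet is never heard.
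The \emph{latency} of an algorithm on a pattern, or against an adversary, is the supremum of the delays that occur.
Latency is an upper bound on the total number of queued packets, as at most one packet is heard per round.
We let $\OPT(\cA)$ be the least latency against~$\cA$ over all algorithms, including those that are designed for~$\cA$, use collision detection, and send any number of control bits.

An algorithm is \emph{stable} against an adversary if the queues are bounded on each of its patterns, and \emph{fair} if every packet is eventually heard.
Bounded latency implies both properties.

\paragraph{Effective burstiness.}

Let $L$ be a positive integer.
Node~$i$ has an \emph{$L$-restart} in round $t>L$ if it obtains at least one packet in round~$t$ and none in the \emph{quiet period} $[t-L,t-1]$.
Two $L$-restarts of a node are more than $L$ rounds apart, so a node has at most $|I|/L+1$ of them in an interval~$I$.
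Let $R_L(I)$ be the number of $L$-restarts of all nodes in~$I$.
The \emph{effective burstiness} $\Lambda(\sigma)$ of a pattern $\sigma$ is the least positive integer $L$ such that
\begin{equation}
\label{eq:effective}
A(I)+R_L(I)\le|I|+L\qquad\text{for every interval } I,
\end{equation}
and it is infinite if there is no such~$L$.
The number $R_L(I)$ does not increase with~$L$, so \eqref{eq:effective} holds for all $L\ge\Lambda(\sigma)$.

\section{Impossibilities and Lower Bounds}
\label{sec:lower}

We first relate latency to effective burstiness.
Then we give two impossibility results, one for rate regions and one for non-adaptive algorithms.

\paragraph{Lower bounds.}

We want to show that an algorithm loses a round for each restart whose time it cannot predict.
Losing a constant fraction of a round would not be enough, because the coefficient of $R_L(I)$ in~\eqref{eq:effective} can decide whether $\Lambda$ is finite.
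The difficulty is that many nodes may be about to restart together, and one collision carries information about all of them.
The next lemma shows that the cost of a packet is nevertheless a full round, and that a node without a packet has a positive cost too.

\begin{lemma}
\label{lem:stage}
Fix an algorithm, a set $V$ of nodes, and positive integers $s$ and~$\lambda$.
Let $\sigma^x$, for $x\in\{0,1\}^V$, be patterns that coincide through round $s+\lambda$, except that each node $i\in V$ obtains $x_i$ packets in round~$s$.
Suppose that the nodes in $V$ have empty queues just before these injections and obtain no packets in $J=[s+1,s+\lambda]$.
Suppose also that, for every~$x$, these $|x|$ packets are heard in~$J$.
Then, for some~$x$, the number of void rounds in $J$ is at least
\[
|x|+\frac{|V|-|x|}{12}.
\]
\end{lemma}

\begin{proof}
We go through the rounds of~$J$ and restrict the choice of $x$ gradually.
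A node in $V$ is either \emph{fixed} to $0$ or~$1$, or \emph{free}, or a member of one \emph{group}.
A group $G$ has three or four members and a \emph{quota} $\theta_G\in\{1,2\}$.
A vector $x$ is \emph{consistent} if it has the fixed values and at least $\theta_G$ ones in each group~$G$.
A node that is not fixed takes both values among the consistent vectors.
Initially all nodes in $V$ are free, and no step below adds a consistent vector.
With $k_0$ and $k_1$ denoting the numbers of nodes fixed to $0$ and to~$1$, let
\[
\Phi=k_1+\frac{k_0}{12}+\sum_G\Bigl(\theta_G-\frac{|G|-2}{4}\Bigr).
\]
We maintain three invariants:
\begin{enumerate}
\item[(i)] all consistent vectors have produced the same feedback so far;
\item[(ii)] a node in $V$ whose packet has been heard in $J$ is fixed;
\item[(iii)] the number of void rounds in $J$ so far is at least~$\Phi$.
\end{enumerate}

Consider the next round.
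By~(i), each node that is fixed or outside $V$ acts in the same way for all consistent vectors.
Let $h$ be the number of these nodes that transmit.
The action of any other node $i$ depends only on~$x_i$.
Call such a node \emph{eager} if it transmits when $x_i=0$, \emph{regular} if it transmits exactly when $x_i=1$, and \emph{idle} if it pauses in both cases.

There are three kinds of \emph{sources}.
To \emph{activate} a source means to make sure that one of its nodes transmits.
This is done as follows, and it raises $\Phi$ by at most~$\frac12$.
\begin{itemize}
\item
A free eager node is a source.
Fix it to~$0$, which adds $\frac1{12}$.
\item
A set of four free regular nodes is a source.
Make it a group with quota~$1$, which adds~$\frac12$.
\item
A group $G$ with a member $i$ that is not idle is a source.
If $i$ is regular, then fix $i$ and $\theta_G-1$ other members to~$1$, and free the rest.
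This adds $(|G|-2)/4\le\frac12$.
If $i$ is eager, then fix it to $0$ and remove it from~$G$; when only two members remain, also fix $\theta_G$ of them to~$1$ and free the other one, if any.
This adds $\frac1{12}+\frac14$.
\end{itemize}
Let $m$ be the maximum number of pairwise disjoint sources.
There are four cases.
In each of them, the feedback becomes the same for all consistent vectors, and either nothing changes or the round is void and $\Phi$ grows by at most~$1$.

\emph{Case 1: $h+m\ge2$.}
Activate $\max(0,2-h)$ disjoint sources.
The round has a collision.

\emph{Case 2: $h=1$ and $m=0$.}
No node is eager, and all members of groups are idle.
If some free node is regular, fix it to~$1$, which gives a collision.
Otherwise change nothing; the only transmitter is fixed or outside~$V$.

\emph{Case 3: $h=0$, $m\le1$, and no group is a source.}
At most seven free nodes are not idle, and at most one of them is eager.
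Fix all of them to~$0$.
The round is silent or a message without a packet is heard.

\emph{Case 4: $h=0$, $m=1$, and a group $G$ is a source.}
Outside of~$G$, no node is eager, and the only regular nodes are at most three free ones.
If $\theta_G=1$ and all members of $G$ are regular, then raise the quota to~$2$, which gives a collision.
Otherwise we select a set $Y$ of $\theta_G$ members of~$G$.
If $G$ has an eager member, let $Y$ avoid this member.
If it has none but has at least $\theta_G$ idle members, let $Y$ consist of idle members.
In the remaining situation $\theta_G=2$ and at least two members are regular, and we let $Y$ consist of two of them.
Fix the nodes in $Y$ to~$1$.
Fix the other members of~$G$ and the free regular nodes to~$0$.
All actions are now determined.
In the three situations, respectively, a node without a packet transmits, or nobody transmits, or two nodes transmit.
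So the round is void, and $\Phi$ grows by at most $\frac12+\frac3{12}+\frac3{12}=1$.

The invariants therefore hold at the end of~$J$.
If a node $i\in V$ were not fixed then, a consistent vector with $x_i=1$ would leave its packet unheard, by~(ii).
So exactly one vector $x$ is consistent, and (iii) gives the claim.
\end{proof}

\begin{theorem}
\label{thm:lower}
If an algorithm has latency at most $\lambda$ on every perturbation of a pattern~$\sigma$, then $n\le\lambda$ and $\Lambda(\sigma)\le14\lambda$.
\end{theorem}

\begin{proof}
We may assume that $\lambda$ is an integer.
Adding one packet at every node in round~$1$ is a perturbation, so $n\le\lambda$.

Let $L=14\lambda$.
In this proof, a restart means an $L$-restart of~$\sigma$.
\emph{Stage~$k$} consists of the rounds $k\lambda+1,\ldots,(k+1)\lambda$.
Assign to a restart in round $t$ the twelve stages $k$ with
\[
t-13\lambda\le k\lambda\le t-\lambda-1 .
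\]
To \emph{advance} the restart to such a stage $k$ means to move one of its packets from round $t$ to round~$k\lambda$, at the same node.
The packet stays within the quiet period, and the quiet periods of one node are disjoint.
Hence advancing any set of restarts, each at most once, gives a perturbation of~$\sigma$.

We process the stages in order, starting with the pattern~$\sigma$.
At stage~$k$, let $V$ be the set of nodes having a restart that has stage $k$ assigned and has not been advanced yet.
Each node has at most one such restart, and we say that this restart \emph{takes part} in the stage.
For $x\in\{0,1\}^V$, let $\sigma^x$ be the current pattern with the restarts of the nodes $i$ with $x_i=1$ advanced to stage~$k$.
The algorithm has latency at most $\lambda$ on all these patterns.
If a node takes part with a restart in round~$t$, then its earlier packets were injected before round $t-14\lambda$, and so were heard before round~$k\lambda$.
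Moreover, the stage ends before round~$t$.
Thus Lemma~\ref{lem:stage} applies with $s=k\lambda$.
We continue with the pattern $\sigma^x$ that it provides.

Later steps change injections only from round $(k+1)\lambda$ on, which does not affect the feedback in stage~$k$.
The process therefore defines a perturbation $\sigma'$ of~$\sigma$ on which the bound of Lemma~\ref{lem:stage} holds in every stage.
In each stage, credit a restart that takes part with $1$ if it is advanced there, and with $\frac1{12}$ otherwise.
The credit given in a stage is at most the number of its void rounds.
Every restart collects at least~$1$, because it is either advanced or takes part in twelve stages.

Let $I=[u,v]$ be an interval, and let $A(I)$ and $R_L(I)$ refer to~$\sigma$.
Consider the execution on $\sigma'$ during the rounds in $I'=[u-13\lambda,v+\lambda]$.
The stages assigned to restarts in $I$ lie in~$I'$, so $I'$ has at least $R_L(I)$ void rounds.
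The $A(I)$ packets that $\sigma$ injects in $I$ are injected by $\sigma'$ in $[u-13\lambda,v]$, so they are heard in~$I'$.
It follows that $A(I)+R_L(I)\le|I|+14\lambda$, which is~\eqref{eq:effective}.
\end{proof}

The next bound does not involve perturbations.
It shows that no algorithm has latency $o(n+\Lambda)$ on all patterns.

\begin{theorem}
\label{thm:additive}
For every integer $L\ge5$, every algorithm has latency at least $\max(L,\frac{n-1}{2})$ against the adversary that consists of all patterns of effective burstiness at most~$L$.
\end{theorem}

\begin{proof}
Injecting $L$ packets in round~$1$, and no others, gives the first bound.
Suppose that the latency is an integer $\lambda<(n-1)/2$.

We build a pattern from blocks of $\lambda+5$ rounds.
A block is specified by a set $X\subseteq\{2,\ldots,n\}$ with $|X|\le2$.
Each node in $X$ obtains one packet in the first round of the block.
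Node~$1$ obtains one packet in each round except for the last $2|X|$, so it has no $5$-restarts.
If packets at nodes other than $1$ are counted twice, then the count through any round $t$ is between $t$ and $t+4$.
So every sequence of blocks has effective burstiness at most~$5$.

We claim that, after any sequence of blocks, some choice of $X$ gives more than $|X|$ void rounds in the next block.
A block injects $\lambda+5-|X|$ packets, so repeating such choices makes the queues unbounded, which is a contradiction.

Suppose that the claim fails.
Let $\cE_X$ be the execution during rounds $2,\ldots,\lambda+1$ of the next block when $X$ is chosen.
The packets of $X$ are heard in these rounds, the other nodes in $\{2,\ldots,n\}$ have empty queues, and the injections into node~$1$ do not depend on~$X$.
In $\cE_\emptyset$ no round is void, so node~$1$ always transmits alone.
In $\cE_{\{i\}}$ the feedback is the same until node $i$ first transmits, and then there is a collision.
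As $n-1>2\lambda$, this happens in the same round $r$ for all nodes $i$ in some set $S$ of size three.
The six executions for the singletons and the pairs in $S$ have the same feedback through round~$r$.

Let $\cX$ be the family of the three singletons or of the three pairs.
Consider a round before which the executions $\cE_X$, for $X\in\cX$, have the same feedback, and which is void in none of them.
In this round, a node other than $1$ pauses if it obtained no packet in the block, because each such node is outside some $X\in\cX$.
If node~$1$ transmits, then the nodes in $S$ pause also when they hold a packet.
If node~$1$ pauses, then exactly one member of each $X\in\cX$ transmits.

The singletons have no void rounds after~$r$.
So all six executions keep the same feedback until node~$1$ pauses, which it must do for the packets of $S$ to be heard.
In that round, every node in $S$ transmits if it holds a packet.
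This is a second collision for each pair, so the pairs have no further void rounds.
Node~$1$ must pause again, and then exactly one member of each of the three pairs transmits.
This is impossible for a set of three nodes.
\end{proof}

\paragraph{An impossibility result for rate regions.}

For a region that is not tame, a single execution can be made to fail.

\begin{theorem}
\label{thm:not-tame}
If a rate region $P$ is not tame, then no algorithm is both stable and fair against the adversary of regional type $(P,2)$.
\end{theorem}

\begin{proof}
There are $x,y\in P$ such that $|y|=1$ and $\gamma=|x|+x(Z)-1>0$, where $Z=\{i:y_i=0\}$.
Fix a fair algorithm.
We label each round with $x$ or~$y$, and let $U(t)$ be the sum of the labels of the first $t$ rounds.
A node $i\notin Z$ obtains packets so that $A_i(t)=\lfloor U_i(t)\rfloor$.
For a node $i\in Z$, we keep $A_i(t)$ equal to $\lfloor U_i(t)\rfloor$ or to $\lfloor U_i(t)\rfloor+1$, and in the latter case call the node \emph{ahead}.
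The average label of any interval is in~$P$, so every such pattern is of type $(P,2)$.

We repeat the following step.
If all nodes in $Z$ are ahead, we add a round labeled $x$ with no injections into~$Z$.
This preserves the rule for~$Z$, as $x_i\le1$.
Otherwise we take a node $i\in Z$ that is not ahead and perform a \emph{trial}, in which all rounds are labeled~$y$.

In a trial, we first inject nothing into $Z$ until the queue of $i$ is empty.
This happens eventually, by fairness.
Then we compare two infinite continuations.
The first injects nothing into~$Z$, and the second differs only by one packet injected into $i$ in the next round.
This packet is eventually heard, so there is a first round in which $i$ acts differently in the two executions.
All other nodes act identically in this round.
If a packet is heard in the first execution, then another node transmits and $i$ pauses, so the second execution has a collision.
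The round is therefore void in one of the two.
We follow that continuation through this round, which ends the trial.

Suppose that $k$ rounds labeled $x$ and $m$ trials have taken $t$ rounds in total.
At least $|U(t)|-n=t-k(1-|x|)-n$ packets have been injected, and at most $t-m$ have been heard.
So at least $m-k(1-|x|)-n$ packets are queued.
If $k$ stays bounded, then $m$ and this number grow without bound.
Otherwise note that only trials inject into~$Z$, at most one packet each, so $m\ge k\,x(Z)-n$.
Then at least $k\gamma-2n$ packets are queued, which is also unbounded.
\end{proof}

\paragraph{An impossibility result for non-adaptive algorithms.}

At full load, a stable non-adaptive algorithm can be driven to a fixed schedule of transmissions.
We show that such a schedule can match the rates only in exceptional cases.

\begin{theorem}
\label{thm:non-adaptive}
Fix a non-adaptive algorithm for $n\ge2$ nodes.
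For almost every vector of nonnegative rates with $\sum_i\rho_i=1$, with respect to Lebesgue measure on this simplex, the algorithm is unstable against the adversary of individual type $\langle\rho_i,2\rangle$.
\end{theorem}

\begin{proof}
Let $r$ be a rate vector in the simplex.
Call a pattern, or a finite prefix of one, \emph{$r$-tight} if $|A_i(t)-r_it|\le1$ for all nodes~$i$ and all its rounds~$t$.
An $r$-tight pattern is of type $\langle r_i,2\rangle$.
Suppose that a prefix of $T$ rounds is tight for both $r$ and~$r'$, and that $\|r-r'\|_\infty\le1/t$ for some $t>T$.
Then
\begin{equation}
\label{eq:extension}
A_i(u)=\max\bigl(A_i(T),\lceil u\max(r_i,r'_i)\rceil-1\bigr),\qquad T<u\le t,
\end{equation}
extends it to a prefix of $t$ rounds that is tight for both.
Taking $r'=r$ shows that each $r$-tight prefix extends to an $r$-tight pattern.

For a prefix $\pi$ of $T$ rounds, let $E_\pi$ be the set of vectors $r$ such that $\pi$ is $r$-tight and no $r$-tight extension of $\pi$ has a void round after round~$T$.
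If $r$ is in no set~$E_\pi$, then repeated extensions give an $r$-tight pattern with infinitely many void rounds.
This pattern injects at least $t-n$ packets by round~$t$, so the algorithm is unstable.
There are countably many prefixes, so it is enough to show that each $E_\pi$ has measure zero.

Let $r\in E_\pi$.
We claim that the transmitter of each round after $T$ is the same for all $r$-tight extensions of~$\pi$.
By induction, the earlier feedback is the same for all of them, as there are no control bits.
Whether node $i$ transmits is then a $0$-$1$ valued function of its own injections.
These $n$ functions always sum to~$1$, and the injections into different nodes can be varied independently.
So each function is constant, which proves the claim.

The number $S^r_i(t)$ of packets of node $i$ heard by round $t$ is thus the same for all these extensions.
We have $S_i^r(t)\le r_it+1$ for all~$i$, and $\sum_iS_i^r(t)\ge t-T$.
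With $C=T+n$, this gives
\begin{equation}
\label{eq:served}
|S_1^r(t)-r_1t|\le C .
\end{equation}
If $r,r'\in E_\pi$ and $\|r-r'\|_\infty\le1/t$ with $t>T$, then $S_1^r(t)=S_1^{r'}(t)$, by the common extension~\eqref{eq:extension}.

Take any point $p$ of the hyperplane $|p|=1$ and any $t>T$.
In this hyperplane, consider the open balls of radius $1/(4t)$, in the maximum norm, centered at the points $p+k(e_1-e_2)/(2t)$ for $k=0,\ldots,4C+2$, where $e_1$ and $e_2$ are the first two unit vectors.
Suppose that each ball contains a point of~$E_\pi$.
Consecutive points are within distance $1/t$, so they all have the same value $S_1(t)$.
But the first and the last point differ by more than $2C/t$ in the first coordinate, contrary to~\eqref{eq:served}.
So one of the balls is disjoint from the closure of~$E_\pi$.
This ball occupies a fraction, independent of~$t$, of the ball of radius $(2C+2)/t$ around~$p$.
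The closure of $E_\pi$ therefore has no points of density~$1$, and it has measure zero by the Lebesgue density theorem.
\end{proof}

\section{A Universally Optimal Algorithm}
\label{sec:algorithm}

This section presents algorithm \HF, which works on channels without collision detection.

\paragraph{Intuitions behind the design.}

Inequality~\eqref{eq:effective} leaves room for one void round per restart.
We spend this round on a collision by which a node joins the schedule.
Staying on the schedule and leaving it must then be free.
For this purpose the algorithm runs behind the injections, so that a node sending its last packet of one time frame already knows whether it has packets in the next one.

A node joins only after a frame without injections.
If frames are at least $\Lambda$ rounds long, then each join corresponds to a restart.
The algorithm does not know~$\Lambda$, so it makes each new frame cover half of the past rounds that are not in any frame yet.
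When it falls behind, the frames become longer, until they are long enough for it to keep up.

\paragraph{Details of the implementation.}

The algorithm partitions the rounds in two ways.
\emph{Frame~$j$} consists of the rounds in $(F_{j-1},F_j]$ and may be empty.
\emph{Phase~$j$} consists of the rounds in $(T_{j-1},T_j]$.
The packets injected in frame~$j$ are sent in phase~$j$.
Let $N_j$ be the set of nodes that obtain packets in frame~$j$.
The nodes in $N_{j+1}\setminus N_j$ are the \emph{newcomers} of frame $j+1$.
Each node remembers when its own packets were injected.

Initially $T_0=F_0=F_1=0$, so $N_1$ is empty.
Phase $j\ge1$ proceeds as follows.
\begin{enumerate}
\item
At the start of the phase, every node sets $F_{j+1}=\lfloor(F_j+T_{j-1})/2\rfloor$.
\item
In each round, the \emph{scheduled} node is the node with the smallest name among those in $N_j$ that still hold a packet of frame~$j$, if there is any.
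It transmits one such packet with a tag.
The tag is \texttt{more} if the node holds another packet of frame~$j$.
Otherwise it is \texttt{stay} if the node is in $N_{j+1}$, and \texttt{leave} if it is not.
\item
If node $i$ is a newcomer of frame $j+1$, then it transmits the tag \texttt{join}, without a packet, in the $i$th round of the phase.
\item
The phase ends as soon as it has lasted at least $n$ rounds and all packets of frame~$j$ have been heard.
Its last round is~$T_j$.
\end{enumerate}
There are four tags, so two control bits suffice.

\paragraph{The performance of algorithm \HF.}

Let $f_j=F_j-F_{j-1}$ and $\ell_j=T_j-T_{j-1}$ be the lengths of frame~$j$ and phase~$j$.
Let $a_j$ be the number of packets injected in frame~$j$, and let $g_j\le n$ be the number of its newcomers.

\begin{lemma}
\label{lem:phase}
The nodes can execute each phase without collision detection, and
\[
n\le\ell_j\le\max(n,\,a_j+g_{j+1}).
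\]
\end{lemma}

\begin{proof}
We show by induction that, when phase $j$ starts, $F_j\le T_{j-1}$ and all nodes know $F_j$, $T_{j-1}$ and~$N_j$.
This holds for $j=1$.
If it holds for~$j$, then $F_j\le F_{j+1}\le T_{j-1}$.
So frame $j+1$ lies in the past, and each node knows whether it belongs to~$N_{j+1}$.

From $N_j$ and the tags heard, all nodes know in each round which node is scheduled, if any, and so they know when the phase ends.
They also learn $N_j\cap N_{j+1}$.
Consider the $i$th round of the phase, for $i\le n$, and note that a newcomer is not scheduled.
If some node is scheduled, then $i$ is a newcomer exactly when no message is heard.
If no node is scheduled, then $i$ is a newcomer exactly when \texttt{join} is heard.
So all nodes learn~$N_{j+1}$.

If the phase lasts more than $n$ rounds, then some node is scheduled in each of its rounds.
Each round then either delivers a packet of frame~$j$ or contains the single transmission of a newcomer.
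\end{proof}

In the next two lemmas, we fix a pattern of finite effective burstiness~$L$.
Define the \emph{lag} after phase $j$ as $D_j=T_j-F_j$.
Then $D_0=0$ and $D_j-D_{j-1}=\ell_j-f_j$.
By~\eqref{eq:effective} we have $a_j\le f_j+L$, so Lemma~\ref{lem:phase} gives
\begin{equation}
\label{eq:one-phase}
\ell_j-f_j\le L+n .
\end{equation}
When frames are long, the same bound holds for any number of consecutive phases together.

\begin{lemma}
\label{lem:long-frames}
If $f_j\ge L+2n$ for all $j$ with $p\le j\le q$, then $\sum_{j=p}^q(\ell_j-f_j)\le L+n$.
\end{lemma}

\begin{proof}
Call phase $j$ \emph{short} if $\ell_j=n$, and \emph{long} otherwise.
A short phase contributes at most $-(L+n)$ to the sum.
Consider a maximal run $u,\ldots,v$ of long phases within $p,\ldots,q$, and let $I$ be the union of frames $u,\ldots,v$.
For $u<j\le v$, a newcomer of frame $j$ obtains no packets in frame $j-1$, which has at least $L$ rounds.
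Its first injection in frame $j$ is therefore an $L$-restart in~$I$.
By Lemma~\ref{lem:phase} and~\eqref{eq:effective},
\[
\sum_{j=u}^v\ell_j\le\sum_{j=u}^va_j+\sum_{j=u+1}^vg_j+g_{v+1}
\le A(I)+R_L(I)+n\le\sum_{j=u}^vf_j+L+n .
\]
So each run contributes at most $L+n$.
Any two runs are separated by a short phase, and the bound follows.
\end{proof}

\begin{lemma}
\label{lem:lag}
For all $j\ge0$, we have $f_{j+1}\le D_j/2$ and $D_j\le7L+11n$.
\end{lemma}

\begin{proof}
We have $f_1=0$, and $f_{j+1}=\lfloor(T_{j-1}-F_j)/2\rfloor\le D_j/2$ for $j\ge1$.
This is the first claim, and it implies
\begin{equation}
\label{eq:frame}
f_{j+2}=\lfloor(D_j-f_{j+1})/2\rfloor\ge\lfloor D_j/4\rfloor .
\end{equation}
Fix~$q$, and let $p\le q$ be the last index with $D_p<4(L+2n)$; it exists because $D_0=0$.
By~\eqref{eq:frame}, we have $f_j\ge L+2n$ whenever $p+3\le j\le q$.
These phases, if any, increase the lag by at most $L+n$ in total, by Lemma~\ref{lem:long-frames}.
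Each of the phases $p+1$ and $p+2$ increases it by at most $L+n$, by~\eqref{eq:one-phase}.
Hence $D_q\le4(L+2n)+3(L+n)$.
\end{proof}

\begin{theorem}
\label{thm:upper}
On every pattern~$\sigma$, the latency of algorithm \HF, and hence the number of queued packets, is at most $11\Lambda(\sigma)+17n$.
\end{theorem}

\begin{proof}
We may assume that $L=\Lambda(\sigma)$ is finite.
The lag is bounded and $T_j\ge jn$, so every round belongs to a frame.
A packet of frame $j$ is heard by round~$T_j$.
By Lemma~\ref{lem:lag}, its delay is at most
\[
T_j-F_{j-1}=D_j+f_j\le\tfrac32(7L+11n)\le11L+17n .
\]
This holds for every~$j$.
\end{proof}

The main result combines this bound with the lower bound of Section~\ref{sec:lower}.

\begin{theorem}
\label{thm:universal}
For every number of nodes and every adversary~$\cA$, the latency of algorithm \HF\ against $\cA$ is at most $171\cdot\OPT(\cA^+)$.
\end{theorem}

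\begin{proof}
Let $\lambda=\OPT(\cA^+)$ be finite and let $\sigma\in\cA$.
Theorem~\ref{thm:lower} gives $\Lambda(\sigma)\le14\lambda$ and $n\le\lambda$.
By Theorem~\ref{thm:upper}, the latency on $\sigma$ is at most $154\lambda+17\lambda$.
\end{proof}

For $n\ge2$, no algorithm has such a guarantee with $\OPT(\cA)$ in place of $\OPT(\cA^+)$, even with a factor depending on~$n$.
To see this, take a pattern $\sigma$ of global type $(1,2n)$.
An algorithm designed for $\sigma$ can send the packets in the order of injection, so $\OPT(\{\sigma\})\le2n+1$.
The guarantee would thus give bounded latency on all patterns of this type.
This contradicts Theorem~\ref{thm:not-tame} for the region $\{x\ge0:|x|\le1\}$.

\section{Optimal Latency for Leaky-Bucket Adversaries}
\label{sec:applications}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, analyzing an adversary reduces to counting packets and restarts.
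For lower bounds, we use the fact that $\Lambda(\sigma)>L$ if the long-run number of packets and $L$-restarts per round in $\sigma$ exceeds~$1$.

\paragraph{Individual injection rates.}

For an individual type $\langle\rho_i,b_i\rangle$ of aggregate rate $\rho\le1$, let $B=\sum_ib_i$ and
\[
h(M)=\sum_{i:\ \rho_iM<b_i}\min(\rho_i,1/M).
\]
Let $H$ be the least positive integer with $h(H)\le1-\rho$.
It exists, because $h(M)=0$ for large~$M$.
Intuitively, the sum ranges over the nodes that can pause for $M$ rounds and then catch up with their rates, and $h(M)$ measures how often they can restart.

\begin{theorem}
\label{thm:individual}
Algorithm \HF\ has latency $\cO(B+H)$ against the adversary of individual type $\langle\rho_i,b_i\rangle$.
If all $b_i\ge2$, then every algorithm has latency $\Omega(B+H)$ against this adversary.
The constants are absolute.
In particular, for aggregate rate~$1$ and all $b_i\ge2$, the optimal latency is
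\[
\Theta\Bigl(\sum_ib_i+\max_{i:\,\rho_i>0}\frac{b_i}{\rho_i}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $L=\max(2H,\lceil2B\rceil)$.
Consider a pattern of the given type and an interval~$I$, and let node $i$ have $k_i$ $L$-restarts in~$I$.

Suppose first that $\rho_iH\ge b_i$, so that $\rho_iL\ge2b_i\ge b_i+1$.
If $k_i\ge1$, then the quiet periods of the last $k_i-1$ restarts lie in~$I$.
Removing them leaves $k_i$ intervals, so $A_i(I)\le\rho_i(|I|-(k_i-1)L)+k_ib_i$.
It follows that
\[
A_i(I)+k_i\le\rho_i|I|+2b_i ,
\]
and this holds for $k_i=0$ too.
Suppose next that $\rho_iH<b_i$.
The bounds $k_i\le A_i(I)$ and $k_i\le|I|/H+1$ give
\[
A_i(I)+k_i\le\bigl(\rho_i+\min(\rho_i,1/H)\bigr)|I|+2b_i .
\]
Summing over all nodes, we obtain $A(I)+R_L(I)\le(\rho+h(H))|I|+2B\le|I|+L$.
Since $n\le B$, the upper bound follows from Theorem~\ref{thm:upper}.

Now let all $b_i\ge2$.
Injecting $\lfloor b_i\rfloor$ packets into each node $i$ in one round forces latency at least~$B/2$.
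This is enough if $H=1$.
Otherwise let $M=H-1$, so that $\rho+h(M)>1$.
Call node $i$ \emph{slow} if $0<\rho_iM<b_i$.
Let $m_i=\max(1,\lfloor\rho_iM/2\rfloor)$ for slow nodes, and $m_i=1$ for the others.
Define a pattern $\sigma$ by $A_i(t)=m_i\lfloor\rho_it/m_i\rfloor$.
Then $A_i(I)\le\rho_i|I|+m_i$ and $m_i\le b_i-1$, so all perturbations of $\sigma$ are of the given type.

A slow node obtains packets in the rounds $\lceil km_i/\rho_i\rceil$, for $k\ge1$.
These rounds have frequency $\rho_i/m_i\ge\min(\rho_i,1/M)$.
They are at least $\lfloor M/4\rfloor$ apart, because $m_i\ge\rho_iM/4$.
So, for each positive integer $L'<\lfloor M/4\rfloor$, the long-run number of packets and $L'$-restarts per round is at least $\rho+h(M)>1$.
Hence $\Lambda(\sigma)\ge\lfloor M/4\rfloor$.
By Theorem~\ref{thm:lower}, the latency is at least $\lfloor(H-1)/4\rfloor/14$.
Together with the bound $B/2\ge1$, this gives $\Omega(B+H)$.

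Finally, if $\rho=1$ then $H=\lceil\max_{\rho_i>0}b_i/\rho_i\rceil$.
\end{proof}

A window adversary of~\cite{ACR17} injects at most $s_i$ packets into node $i$ in any $w$ consecutive rounds, where the $s_i$ are integers with $\sum_is_i\le w$.
Its patterns are of individual type $\langle s_i/w,\max(1,s_i)\rangle$, with $B\le n+w$ and $H\le w$.
So the latency of \HF\ against it is $\cO(n+w)$.

\paragraph{Global injection rates.}

The upper bound below was obtained for another algorithm in~\cite{ACKR19}.
The new part is the lower bound.

\begin{theorem}
\label{thm:global}
Algorithm \HF\ has latency $\cO(\frac n{1-\rho}+b)$ against the adversary of global type $(\rho,b)$ with $\rho<1$.
If $n\ge2$, $\frac12<\rho<1$ and $b\ge n+1$, then every algorithm has latency $\Omega(\frac n{1-\rho}+b)$ against this adversary.
\end{theorem}

\begin{proof}
We have $A(I)+R_L(I)\le\rho|I|+b+n(|I|/L+1)$.
So \eqref{eq:effective} holds once $L\ge\max(\frac n{1-\rho},b+n)$, and Theorem~\ref{thm:upper} gives the upper bound.

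A single burst forces latency at least $\lfloor b\rfloor$.
Let $m$ be the largest integer smaller than $\rho/(1-\rho)$.
Then $m\ge1$, and so $2m\ge m+1\ge\rho/(1-\rho)$.
Let $\sigma$ inject its $k$th packet in round $\lceil k/\rho\rceil$.
The packets whose numbers are multiples of $m$ go to nodes $2,\ldots,n$ in cyclic order, and all others go to node~$1$.
Since $A(I)\le\rho|I|+1$, all perturbations of $\sigma$ are of type $(\rho,b)$.
The injections into any one node $i\ge2$ are at least $d=\lfloor\frac{n-1}{2(1-\rho)}\rfloor$ rounds apart.
So, for each positive integer $L<d$, the long-run number of packets and $L$-restarts per round is at least $\rho+\rho/m>1$.
Hence $\Lambda(\sigma)\ge d$, and the latency is at least $d/14$ by Theorem~\ref{thm:lower}.
\end{proof}

\paragraph{Rate regions.}

The last theorem locates the boundary between possibility and impossibility of bounded latency.

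\begin{theorem}
\label{thm:regions}
For a rate region $P$ and $b\ge2$, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $P$ is tame;
\item[\rm(b)] algorithm \HF\ has bounded latency against the adversary of type $(P,b)$;
\item[\rm(c)] some algorithm is both stable and fair against the adversary of type $(P,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies~(c), and (c) implies~(a) by Theorem~\ref{thm:not-tame}.
Assume~(a).
If $\rho=\max_{x\in P}|x|<1$, then the patterns are of global type $(\rho,nb)$, and (b) follows from Theorem~\ref{thm:global}.
Otherwise fix $y\in P$ with $|y|=1$.
Let $Z=\{i:y_i=0\}$, and let $S$ consist of the other nodes.
By~\eqref{eq:tame}, we have $|x|+x(Z)\le1$ for all $x\in P$.

Suppose that $x\in P$ and $x_i=0$ for some $i\in S$.
Then $|x|<1$, as otherwise \eqref{eq:tame} with $x$ and $y$ exchanged would give $1+y_i\le1$.
By compactness, there is $\delta>0$ such that $|x|\le1-\delta$ for all such~$x$.
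Let $M=\lceil(3nb+2n)/\delta\rceil$ and $L=2M$.
By Theorem~\ref{thm:upper}, it is enough to verify~\eqref{eq:effective} for this~$L$.

Define the \emph{excess} of an interval $J$ as $A(J)+R_L(J)-|J|$.
Partition a given interval $I$ into blocks of $M$ rounds, with the last one possibly shorter.
A node has at most one $L$-restart in a block.
Call a block \emph{light} if it has $M$ rounds and some node $i\in S$ obtains no packets in it.
For such a block, the vector $x\in P$ in the definition of the type can be chosen with $x_i=0$, as $P$ is downward closed.
The excess of a light block is therefore at most
\[
-\delta M+nb+n\le-(2nb+n).
\]

Now let $J$ be the union of a maximal run of blocks that are not light.
A node in $S$ can have an $L$-restart only in the first block of~$J$, since otherwise the quiet period would contain the preceding block and make it light.
A node in $Z$ has at most as many restarts as packets.
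So, for some $x\in P$, the excess of $J$ is at most
\[
\bigl(|x|+x(Z)-1\bigr)|J|+2nb+n\le2nb+n .
\]
Any two runs are separated by a light block.
The excess of $I$ is thus at most $2nb+n\le L$.
\end{proof}

We give two examples.
Suppose that the total rate is at most~$1$ and each node $i$ also has a rate limit $r_i>0$, where the limits may sum to more than~$1$.
If $\sum_{j\ne i}r_j<1$ for every~$i$, then each $y\in P$ with $|y|=1$ is positive, so the region is tame.
Otherwise some such $y$ has $y_i=0$, and shifting a little of its rate to node $i$ gives a vector $x$ that violates~\eqref{eq:tame}.
With equal limits~$r$ and $n\ge2$, bounded latency is thus achievable exactly when $r<\frac1{n-1}$.

Next take two nodes and the constraint $x_1+\kappa x_2\le1$, where $\kappa>1$.
The only vector of total rate~$1$ is $(1,0)$, and the region is tame exactly when $\kappa\ge2$.
For $1<\kappa<2$, bounded latency is impossible even though any traffic at node~$2$ forces the total rate below~$1$.

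\section{Conclusion}
\label{sec:conclusion}

We showed that the latency of deterministic broadcasting is governed by one parameter of the traffic, which counts a round for each packet and a round for each restart.
One algorithm with two control bits is optimal for all adversaries, up to a constant factor and a perturbation by one packet per node.
This determines the optimal latency for leaky buckets with individual rates, and identifies the rate regions that admit bounded latency, in both cases for burstiness at least~$2$ per node.

Theorem~\ref{thm:non-adaptive} shows that no non-adaptive algorithm has the guarantee of Theorem~\ref{thm:universal} when $n\ge2$.
We do not know if one control bit per message is enough.
Theorem~\ref{thm:non-adaptive} also leaves open whether a single non-adaptive algorithm can have bounded latency for all individual leaky-bucket types with rational rates.
Finally, perturbations hide the effects specific to very small burstiness, such as latencies below~$n$, or the difference between three and four nodes for window adversaries found in~\cite{CKR09}.
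It would be interesting to find a parameter that captures these effects as well.

\begin{thebibliography}{99}

\bibitem{ACK22}
B.~A. Aldawsari, B.~S. Chlebus, and D.~R. Kowalski.
Broadcasting on adversarial multiple access channels.
arXiv:2112.14655.

\bibitem{ACKR19}
L.~Anantharamu, B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Packet latency of deterministic broadcasting in adversarial multiple access channels.
\emph{Journal of Computer and System Sciences}, 99:27--52, 2019. arXiv:1701.00186.

\bibitem{ACR17}
L.~Anantharamu, B.~S. Chlebus, and M.~A. Rokicki.
Adversarial multiple access channels with individual injection rates.
\emph{Theory of Computing Systems}, 61(3):820--850, 2017. arXiv:1309.6610.

\bibitem{AAFLLK01}
M.~Andrews, B.~Awerbuch, A.~Fern\'andez, F.~T. Leighton, Z.~Liu, and J.~M. Kleinberg.
Universal-stability results and performance bounds for greedy contention-resolution protocols.
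\emph{Journal of the ACM}, 48(1):39--69, 2001.

\bibitem{BJKK18}
M.~Bie\'nkowski, T.~Jurdzi\'nski, M.~Korzeniowski, and D.~R. Kowalski.
Distributed online and stochastic queueing on a multiple access channel.
\emph{ACM Transactions on Algorithms}, 14(2), 2018.

\bibitem{Binder75}
R.~Binder.
A dynamic packet-switching system for satellite broadcast channels.
In \emph{Proceedings of the IEEE International Conference on Communications (ICC)}, 1975.

\bibitem{BKRSW01}
A.~Borodin, J.~M. Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory.
\emph{Journal of the ACM}, 48(1):13--38, 2001.

\bibitem{CKR09}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Maximum throughput of multiple access channels in adversarial environments.
\emph{Distributed Computing}, 22(2):93--116, 2009. arXiv:1801.00194.

\bibitem{CKR12}
B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki.
Adversarial queuing on the multiple access channel.
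\emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{GVGR89}
D.~J. Goodman, R.~A. Valenzuela, K.~T. Gayliard, and B.~Ramamurthi.
Packet reservation multiple access for local wireless communications.
\emph{IEEE Transactions on Communications}, 37(8):885--890, 1989.

\bibitem{GW85}
A.~G. Greenberg and S.~Winograd.
A lower bound on the time needed in the worst case to resolve conflicts deterministically in multiple access channels.
\emph{Journal of the ACM}, 32(3):589--596, 1985.

\bibitem{HWZ21}
B.~Haeupler, D.~Wajc, and G.~Zuzic.
Universally-optimal distributed algorithms for known topologies.
In \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing (STOC)}, 2021.

\bibitem{KP00}
B.~Kalyanasundaram and K.~Pruhs.
Speed is as powerful as clairvoyance.
\emph{Journal of the ACM}, 47(4):617--643, 2000.

\bibitem{PG93}
A.~K. Parekh and R.~G. Gallager.
A generalized processor sharing approach to flow control in integrated services networks: the single-node case.
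\emph{IEEE/ACM Transactions on Networking}, 1(3):344--357, 1993.

\end{thebibliography}

\end{document}
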